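\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Min}{{\rm Min\,}}
\newcommand{\Max}{{\rm Max\,}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{A least volume approach to strong set Shapley equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Hamel and L\"ohne that every zero-sum matrix game with vector payoffs has a strong set Shapley equilibrium. The payoff components are added up, and among the optimal strategies of the resulting scalar game each player selects one whose set of outcomes has the least weighted volume. Only the scalar minimax theorem and the extreme value theorem are used. Lattices of sets, level-closedness and Zorn's lemma are not needed.
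\end{abstract}

\section{Introduction}

This note asks how little is needed to prove that a zero-sum matrix game with vector payoffs has an equilibrium in worst case optimal strategies. For real payoffs, equilibrium strategies and worst case optimal strategies are the same. For vector payoffs, Shapley \cite{Shapley} defined equilibria, and Hamel and L\"ohne \cite{HL} defined worst case optimality by comparing sets of outcomes. They showed that neither property implies the other, and their main result \cite[Theorem 2.14]{HL} is that both can be had at once, even with a stronger notion of equilibrium. Compare Hamel \cite[Section 7]{Hamel} for a recent extension of these concepts.

Where is the difficulty? As observed in \cite{HL}, an equilibrium is found by solving the scalar game in which the payoff components are added up. Its strategies, however, need not be worst case optimal. In \cite{HL} they are improved by means of an abstract minimal element theorem due to Heyde and L\"ohne \cite[Proposition 5.15]{HeydeLoehne}. We know of no other proof in the literature.

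We keep the scalar game and replace the order theory by the minimization of one explicit real function, a weighted volume. The tool itself is well known. The volume of a dominated region is the hypervolume indicator of Zitzler and Thiele \cite{ZT}, and weighted versions and their monotonicity were studied by Zitzler et al \cite{ZBT}. Strictly monotone real functions for incomplete preferences go back to Richter \cite{Richter} and Peleg \cite{Peleg}, and Neuefeind \cite{Neuefeind} used the measure of a lower contour set as a utility. The contribution of this note is the observation that such a function selects the desired equilibrium.

Section \ref{SecProof} contains the definitions and the complete proof, and Section \ref{SecRel} compares it with earlier arguments. The scalar minimax theorem is stated in the appendix, along with a short classical proof.

\section{A new existence proof}
\label{SecProof}

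A game is an $m \times n$ matrix with entries $g_{ij} \in \R^K$. Players I and II choose $p$ and $q$ from the probability simplices $P \subseteq \R^m$ and $Q \subseteq \R^n$, and the expected payment of I to II is
\[
v(p,q) = \sum_{i=1}^m \sum_{j=1}^n p_i g_{ij} q_j .
\]
Vectors are ordered componentwise, $\Min A$ and $\Max A$ are the sets of minimal and maximal points of $A \subseteq \R^K$, and $e = (1, \ldots, 1)^T \in \R^K$. Put
\begin{align*}
v_I(p) & = \{v(p,q) \mid q \in Q\}, & V_I(p) & = v_I(p) - \R^K_+, \\
v_{II}(q) & = \{v(p,q) \mid p \in P\}, & V_{II}(q) & = v_{II}(q) + \R^K_+ .
\end{align*}
The sets on the left are compact, so those on the right are closed. The following notions are from \cite[Section 2]{HL}.

\begin{definition}
A strategy $\bar p \in P$ is {\em minimal} if no $p \in P$ satisfies $V_I(p) \subsetneq V_I(\bar p)$. A strategy $\bar q \in Q$ is {\em maximal} if no $q \in Q$ satisfies $V_{II}(q) \subsetneq V_{II}(\bar q)$.\footnote{In the January 2017 version of \cite{HL}, the inclusion in Definition 2.6 is misprinted in the opposite direction. The sentence following that definition, Theorem 2.8 and the proof of Theorem 2.14 all use the direction given here. With the printed one, the theorem would fail for the scalar $1 \times 2$ game $(0 \;\; 1)$.} A minimal $\bar p$ and a maximal $\bar q$ form a {\em strong set Shapley equilibrium} if
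\begin{equation}
\label{EqStrong}
V_I(\bar p) \cap V_{II}(\bar q) \subseteq \Max v_I(\bar p) \cap \Min v_{II}(\bar q).
\end{equation}
\end{definition}

\begin{theorem}[Hamel, L\"ohne]
\label{ThmMain}
Every zero-sum matrix game with payoffs in $\R^K$ has a strong set Shapley equilibrium.
\end{theorem}

{\sc Proof.} By the minimax theorem for the real matrix $(e^T g_{ij})$, there is $t \in \R$ for which the compact sets
\[
P_0 = \{p \in P \mid \forall q \in Q \colon e^T v(p,q) \leq t\}, \quad
Q_0 = \{q \in Q \mid \forall p \in P \colon e^T v(p,q) \geq t\}
\]
are non-empty. Consider the weighted volume
\[
\mu(p) = \int_{V_I(p)} \exp(e^T y) \, dy .
\]
It is finite since $V_I(p)$ lies in a translate of $-\R^K_+$. It is also continuous: for $\delta = \max_{q \in Q} \|v(p,q) - v(p',q)\|_\infty$ one has $V_I(p) \subseteq V_I(p') + \delta e$, hence $\mu(p) \leq \exp(K\delta)\, \mu(p')$, and likewise with $p$ and $p'$ exchanged. Let $\bar p$ minimize $\mu$ over $P_0$.

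Suppose $V_I(p) \subsetneq V_I(\bar p)$ for some $p \in P$. Then $p \in P_0$, because $e^T y \leq t$ on $V_I(\bar p)$. Take $z \in V_I(\bar p) \setminus V_I(p)$. All points $y \leq z$ belong to $V_I(\bar p)$, and those near $z$ lie outside the closed set $V_I(p)$. So $V_I(\bar p) \setminus V_I(p)$ contains a cube, and $\mu(p) < \mu(\bar p)$, a contradiction. Thus $\bar p$ is minimal. Exchanging the players and replacing $v$ by $-v$ gives a maximal $\bar q \in Q_0$.

Finally, let $y \in V_I(\bar p) \cap V_{II}(\bar q)$, i.e., $a \leq y \leq b$ for some $a \in v_{II}(\bar q)$ and $b \in v_I(\bar p)$. Any such $a$ and $b$ satisfy $e^T b \leq t \leq e^T a$, which forces $a = y = b$. Hence $y$ belongs to $v_I(\bar p)$ and to $v_{II}(\bar q)$, no other point of the first set lies above it, and no other point of the second lies below it. This is \eqref{EqStrong}. \pend

The following game from \cite[Example 3.4]{HL} shows the selection at work in a case where the scalar game gives no information.

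\begin{example}
Let $m = n = K = 2$, $g_{11} = g_{12} = 0$ and $g_{21} = -g_{22} = u := (1,-1)^T$, so that $v(p,q) = p_2 (q_1 - q_2) u$. The scalar game is zero, hence $P_0 = P$ and $Q_0 = Q$. For $\alpha \leq \beta$, the set $\{su \mid \alpha \leq s \leq \beta\} - \R^2_+$ has weighted volume
\[
\int_{-\infty}^{\alpha} \exp(y_1 - \alpha) \, dy_1 + \int_\alpha^\beta dy_1 = 1 + \beta - \alpha .
\]
So player I minimizes $1 + 2p_2$ and player II minimizes $1 + |q_1 - q_2|$. The result is $\bar p = (1,0)^T$ and $\bar q = (\frac12, \frac12)^T$. No other strategy is minimal or maximal, since $V_I(\bar p) = -\R^2_+$ and $V_{II}(\bar q) = \R^2_+$ are properly contained in the sets of all other strategies of the respective player.
\end{example}

\section{Relationships to other existence arguments}
\label{SecRel}

\subsection{The domination property}

The proof in \cite{HL} starts from the same scalar game. It then invokes the domination property \cite[Theorem 2.8]{HL}: for each $p^0 \in P$ there is a minimal $\bar p$ with $V_I(\bar p) \subseteq V_I(p^0)$, and likewise for player II. To obtain this, $V_I$ and $V_{II}$ are viewed as maps into lattices of closed convex sets and shown to be level-closed \cite[Lemma 2.9]{HL}. Then \cite[Proposition 5.15]{HeydeLoehne} is applied, a result on level-closed maps from compact spaces into partially ordered sets whose standard proof combines the finite intersection property with Zorn's lemma. At the end, the weighted sum criterion for efficient points is quoted.

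The last paragraph of our proof is that criterion, written out for every point of $V_I(\bar p) \cap V_{II}(\bar q)$. All the steps in between are replaced by the minimization of $\mu$. Unlike Zorn's lemma, this also tells the players which strategies to take.

\begin{remark}
The domination property is not used above, but it comes for free. The proof that $\bar p$ is minimal only requires that $P_0$ is non-empty and compact and contains, along with $\bar p$, each $p$ with $V_I(p) \subseteq V_I(\bar p)$. The set
\[
\{p \in P \mid V_I(p) \subseteq V_I(p^0)\} = \{p \in P \mid \forall q \in Q \colon v(p,q) \in V_I(p^0)\}
\]
has these properties too, so each minimizer of $\mu$ over it is minimal. The case of player II is symmetric.
\end{remark}

\subsection{Polyhedral convex set optimization}

L\"ohne \cite[Proposition 2.3]{Loehne} also obtains optimal points of a set-valued map from a single scalar problem, namely a linear program built from an inequality description of the graph. That result concerns inclusion-maximal values of maps with a polyhedral convex graph. It does not apply here: the players look for inclusion-minimal values, and the graph of $V_I$ is not convex in general, even for $K = 1$.

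\section{Conclusions and perspectives}

A strong set Shapley equilibrium results when each player, independently of the other, solves one scalar game and breaks ties by weighted volume. Convexity and bilinearity are needed only for the minimax theorem. The same proof therefore gives Theorem \ref{ThmMain} for compact metric spaces $P, Q$ and any continuous $v \colon P \times Q \to \R^K$ such that $e^T v$ has a saddle point. In this setting, $\delta \to 0$ as $p' \to p$ by uniform continuity.

\section*{Appendix}

Von Neumann's minimax theorem, which is used in \cite{HL} as well, reads as follows: {\em for each real $m \times n$ matrix $A$ there are $t \in \R$, $\hat p \in P$ and $\hat q \in Q$ such that $\hat p^T A q \leq t \leq p^T A \hat q$ for all $p \in P$ and $q \in Q$.} For completeness, we recall a version of the classical nearest point argument, compare \cite[Sections 16, 17]{vNM}.

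\medskip {\sc Proof.} Let $\hat q$ attain $t = \max_{q \in Q} \min_{p \in P} p^T A q$. After subtracting $t$ from all entries of $A$, we may assume $t = 0$. Let $\hat p$ minimize the differentiable function $\frac12 \|(A^T p)^+\|_2^2$ over $P$, where $^+$ denotes the componentwise positive part, and put $r = (A^T \hat p)^+$. The gradient at $\hat p$ is $Ar$, so $p^T A r \geq \hat p^T A r = \|r\|_2^2$ for all $p \in P$. If $r \neq 0$, then $q = r / \|r\|_1 \in Q$ satisfies $\min_{p \in P} p^T A q > 0$, which contradicts $t = 0$. Hence $A^T \hat p \leq 0$. \pend

\end{document}
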